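# A Causal Strong Functional Representation Lemma and the Cost of Real-Time Channel Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a causal form of the strong functional representation lemma. Consider any input and output sequences $X^n,Y^n$ with finite directed information $I$, allowing memory and feedback. The outputs can be generated with zero delay from the inputs and from randomness $Z$ drawn in advance, with
$$H(Y^n|Z)\le(1+\epsilon)I+c_\epsilon(\sqrt{nF}+1).$$
Here $F$ is the directed information with each of its terms divided by its age. For stationary jointly Gaussian processes we prove a matching lower bound, which determines the entropy rate of exact zero-delay channel simulation up to universal constant factors. In particular, let a stationary, mean-square continuous Gaussian signal with prediction error $\sigma^2(u)$ be observed in white noise with sampling period $\Delta$. The simulation rate per unit time stays bounded as $\Delta\to0$ if and only if $\int_0^1\sigma^2(u)u^{-2}du<\infty$. For an Ornstein–Uhlenbeck signal it grows like $\sqrt{\log(1/\Delta)}$, although the directed information rate is bounded.

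## I. Introduction

The strong functional representation lemma (SFRL) of Li and El Gamal [1] writes any $Y$ as a function of $X$ and of a variable $Z$ independent of $X$, with $H(Y|Z)$ within a logarithmic term of $I(X;Y)$. Mutual information is therefore essentially the cost of simulating a channel, even in a single use.

In control and real-time compression, the output $Y_t$ must be produced before the input $X_{t+1}$ is seen. The natural lower bound is then the directed information [2]
$$I=I(X^n\to Y^n)=\sum_t I(X^t;Y_t|Y^{t-1}).$$
Applying the SFRL at each step achieves $I+n\log(I/n+1)+O(n)$. This bound says little when each step carries little information. If a fixed continuous-time system is sampled faster and faster, $I$ typically converges while $n$ diverges. Is the overhead an artifact of treating the steps separately? If not, what determines it?

In this paper, we show that the overhead is controlled by the *age* of the information. For $r\le t$, let
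$$I_{r,t}=I(X_r;Y_t\,|\,X^{r-1},Y^{t-1}).$$
Then $I=\sum_{r\le t}I_{r,t}$. We define the *fresh information* as
$$F=\sum_{r\le t}\frac{I_{r,t}}{t-r+1}.$$
For every pair of sequences with $I<\infty$, we construct a causal representation with
$$H(Y^n|Z)\le(1+\epsilon)I+c_\epsilon\big(\sqrt{nF}+1\big). \tag{1}$$
The product $nF$ weights information by the ratio of the total duration to its age. This ratio does not depend on the unit of time, so (1) can remain finite under arbitrarily fast sampling.

For every stationary jointly Gaussian pair, with any memory, feedback and finite output dimension, we show that both terms of (1) are necessary up to universal constants. Thus directed information alone does not determine the cost of real-time simulation, even in order of magnitude. For a Gaussian signal in white noise there is a threshold at half a derivative. If the prediction error behaves like $u^{2\alpha}$, the rate per unit time is bounded for $\alpha>1/2$ and unbounded for $\alpha\le1/2$. The scalar Kalman–Bucy model lies exactly at the threshold.

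The one-shot problem goes back to Harsha *et al.* [3] and Braverman and Garg [4]. Its cost is now known within an additive constant [5], the optimal constant in the SFRL has been found [6], and the block redundancy of nonsingular memoryless channels is known [7]. Sequential schemes usually pay an overhead at every step, through dithered quantization [8] or the SFRL [9]. For binary messages, bounds of order $\sqrt{nI}$ are known in information complexity [10], [11].

At sampling period $\Delta$, these two types of bounds have orders $\Delta^{-1}$ and $\Delta^{-1/2}$ per unit time. Better one-shot bounds cannot remove the divergence. For Gaussian variables, Proposition 1 below shows that a single step carrying information $i$ costs at least a constant times $\sqrt i$. The entropy of $Z$ itself in causal representations, a different quantity, is studied in [12].

Our construction uses several known ideas. Guessing a whole path and correcting it is the method of Barak *et al.* [10]. Following a moving distribution by rarely resampling comes from online learning [13] and was used for limited-delay coding in [14]. A weight inversely proportional to the remaining time appears in the criterion of Bank, Soner and Voß [15] for reaching a random target with an absolutely continuous control. The new steps are a slowly moving forecast whose speed is bounded by conditional mutual informations, a way to transmit it without paying repeatedly for the same information, and the Gaussian converse.

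Section II states the lemma and describes the construction, with details in the Appendix. Sections III and IV apply it to channel simulation and to causal source coding and control. Section V proves the lower bound.

### Notation

Logarithms are natural, alphabets are standard Borel, and $X_a^b=(X_a,\dots,X_b)$, $X^n=X_1^n$. The letter $c$ denotes a universal constant that may change from line to line. We write $f\asymp g$ if each side is at most a constant times the other.

## II. Causal Strong Functional Representation Lemma

**Definition 1.** A *causal functional representation* of $(X^n,Y^n)$ is a random variable $Z$ such that, for every $t$,

1. $X_t$ is conditionally independent of $Z$ given $(X^{t-1},Y^{t-1})$;
2. $Y_t$ is a function of $(X^t,Z)$.

Let $H^*$ be the infimum of $H(Y^n|Z)$ over all such $Z$.

The first condition says that $Z$ is drawn in advance and affects the inputs only through past outputs. Without feedback, it reduces to independence of $Z$ and $X^n$.

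For any such $Z$, put $h_r=I(X_r;Y_r^n|X^{r-1},Y^{r-1},Z)$. The first condition and the chain rule give
$$h_r\ge\sum_{t\ge r}I_{r,t},\qquad \sum_rh_r=\sum_tI(X^t;Y_t|Y^{t-1},Z)=H(Y^n|Z). \tag{2}$$
Hence $H^*\ge I$. Our main result is the following upper bound.

**Theorem 1 (Causal SFRL).** *For any $(X^n,Y^n)$ with $I<\infty$ and any $0<\epsilon\le1/2$, there is a causal functional representation satisfying (1), with $c_\epsilon=c\,\epsilon^{-1}\log(1/\epsilon)$.*

The theorem also holds conditionally on a variable $W$ known in advance. Prefix the sequences by a constant input $X_0$ and the output $Y_0=W$. Then $W$ is a function of $Z$, and every $I_{r,t}$ is conditioned on $W$.

Appending constant inputs and outputs changes neither $I$ nor $F$, so in the proof we assume that $n$ is a power of two. Write $I_t=I(X^t;Y_t|Y^{t-1})$ and $Q_s=P_{Y_s^n|Y^{s-1}}$. For $0\le r\le t$, let $p_{r,t}$ be the density of $P_{Y_t|X^r,Y^{t-1}}$ with respect to $P_{Y_t|Y^{t-1}}$. It exists almost surely because $I<\infty$. We set it equal to $1$ for exceptional values of the conditioning variables.

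**Definition 2 (Plans and drafts).** A *plan* assigns to each time $s$ a probability density $A_s(y_s^n)$ with respect to $Q_s$. It depends only on $(X^s,Y^{s-1})$ and has the correct first marginal, that is,
$$A_s(y_s^n)=p_{s,s}(y_s)\,A_{s+1}^-(y_{s+1}^n), \tag{3}$$
where $A_{s+1}^-$ is the conditional density of the remaining coordinates given $y_s$.

The *drafts* of a plan are generated as follows. Draw $V_1$ from $A_1$. At time $s\ge2$, let $V_s^-$ be $V_{s-1}$ without its first coordinate. With probability
$$\kappa_s=\big(1-A_s(V_s^-)/A_s^-(V_s^-)\big)^+,$$
discard it and draw $V_s$ from the density $(A_s-A_s^-)^+/\theta_s$, where $\theta_s=\int(A_s-A_s^-)^+dQ_s$. We call this a *revision*. Otherwise set $V_s=V_s^-$. The output $Y_s$ is the first coordinate of $V_s$, and $X_{s+1}$ is drawn from its prescribed law given $(X^s,Y^s)$.

Each update is a maximal coupling. By induction, $V_s^-$ and $V_s$ have densities $A_s^-$ and $A_s$ given $(X^s,Y^{s-1})$. By (3), $(X^n,Y^n)$ has exactly the prescribed law.

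**Example 1.** Suppose the plan is Gaussian with identity covariance. The probability of a revision is then proportional, for small moves, to the distance by which its mean moves. Consider news of size $v$ about an output $a$ steps ahead. Inserting it at once contributes $v^2$ to the sum of squared moves. Spreading it over $a$ steps contributes only $a(v/a)^2=v^2/a$. This is the origin of the weight in $F$.

The proof has three steps. The first extends Example 1 to arbitrary processes. Let $A_s^f$ denote the marginal density of $y_s^f$ under $A_s$.

**Lemma 1.** *There is a plan such that*
$$\mathsf E\int A_s\log A_s^f\,dQ_s\le\sum_{t=s}^fI_t\quad\text{for all }s\le f, \tag{4}$$
$$\sum_{s\ge2}\mathsf E\int\Big(\sqrt{A_s}-\sqrt{A_s^-}\Big)^2dQ_s\le8\pi^2F. \tag{5}$$

By Cauchy–Schwarz, this plan needs $O(\sqrt{nF})$ revisions on average. Sending every draft in full would be too expensive, so the second step sends it in pieces.

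**Lemma 2.** *Let $b\ge1$ and $m=\sqrt{nF}+I/b+1$. There are messages $T^n$, each possibly equal to a symbol $\varnothing$, such that $Y_t$ is a function of $T^t$ and $X_t$ is conditionally independent of $T^{t-1}$ given $(X^{t-1},Y^{t-1})$. With $N=\#\{t:T_t\ne\varnothing\}$, they satisfy*
$$\mathsf EN\le cm,\qquad I(X^n\to T^n)\le I+c\big(m+b\sqrt{nF}\big).$$

The third step is a form of the SFRL whose additive overhead is paid only on nonempty messages.

**Lemma 3.** *For any $(X,T,U)$ with $I(X;T|U)<\infty$ and any $0<\epsilon\le1/2$, there is $Z$ independent of $(X,U)$ such that $T$ is a function of $(X,U,Z)$ and*
$$H(T|U,Z)\le(1+\epsilon)I(X;T|U)+c\log(1/\epsilon)\,\mathsf P\{T\ne\varnothing\}.$$

The lemmas are proved in Appendices A, B and C.

*Proof of Theorem 1.* Take the messages of Lemma 2. Apply Lemma 3 to $(X^t,T_t,T^{t-1})$ for each $t$, using independent variables $Z_t$. Generate the inputs and messages in time order. This preserves the law of $(X^n,T^n)$, and $Z=Z^n$ is a causal functional representation. Moreover,
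$$H(Y^n|Z)\le\sum_tH(T_t|T^{t-1},Z_t)\le(1+\epsilon)\big(I+cm+cb\sqrt{nF}\big)+cm\log(1/\epsilon).$$
With $b=\epsilon^{-1}\log(1/\epsilon)$, the right side is at most $(1+c\epsilon)I+cb(\sqrt{nF}+1)$. Dividing $\epsilon$ by a constant completes the proof. ∎

**Remark 1.** The bound is not tight for every process. If $Y_t=X_t$ is i.i.d. Bernoulli with a small parameter, then $H^*=I$, which is much smaller than $\sqrt{nF}$. We also do not know whether the factor $1+\epsilon$ can be removed.

## III. Real-Time Channel Simulation

Alice and Bob share unlimited common randomness. At time $t$, Alice observes $X_t$ and sends a possibly empty message. Bob must then output $Y_t$, and $(X^n,Y^n)$ must have exactly the prescribed law. The cost is the entropy of the message sequence given the common randomness, so information carried by timing is charged as well. Making private randomness common cannot increase this cost, and therefore its infimum is $H^*$.

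### A. Stationary processes

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be stationary, and let both terminals know the initial history $W=(X_t,Y_t)_{t\le0}$. Then $I_{r,t}=i_{t-r}$, where
$$i_a=I(X_0;Y_a\,|\,X_{-\infty}^{-1},Y_{-\infty}^{a-1}).$$
Define
$$\bar I=\sum_{a\ge0}i_a,\qquad\bar F=\sum_{a\ge0}\frac{i_a}{a+1},\qquad\bar H=\limsup_{n\to\infty}\frac{H^*}{n}.$$
In the term *jointly Gaussian* we allow $X_t$ to have countably many coordinates, and require $Y_t$ to have finitely many.

**Theorem 2.** *For every stationary pair and $0<\epsilon\le1/2$,*
$$\bar I\le\bar H\le(1+\epsilon)\bar I+c_\epsilon\sqrt{\bar F}.$$
*If the pair is jointly Gaussian, then, with universal constants,*
$$\bar H\asymp\bar I+\sqrt{\bar F}.$$

*Proof.* We have $I\le n\bar I$, $I/n\to\bar I$ and $F\le n\bar F$. The first statement follows from (2) and Theorem 1.

If $0<\lambda<\sqrt{\bar F}$, then $\sum_{t=r}^nI_{r,t}/(t-r+1)\ge\lambda^2$ for all but a bounded number of $r$ as $n\to\infty$. In the Gaussian case, Proposition 1 in Section V gives $\lambda\le c\bar H$. ∎

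### B. A signal in white noise

Let $S(u)$, $u\in\mathbb R$, be a real, stationary, mean-square continuous signal with variance $P$. Its prediction error
$$\sigma^2(u)=\mathsf E\operatorname{Var}\big(S(u)\,\big|\,S(v),\,v\le0\big)$$
is nondecreasing in $u\ge0$. For a sampling period $0<\Delta\le1$, the white noise channel is
$$Y_t=\sqrt\Delta\,S(t\Delta)+\zeta_t,$$
where the $\zeta_t$ are i.i.d. standard Gaussian and independent of $S$.

We allow Alice a lookahead $\tau=d\Delta$, with $d\ge0$ an integer. Thus $X_t$ is the signal on $((t+d-1)\Delta,(t+d)\Delta]$, recorded at rational multiples of $\Delta$. Let $R(\Delta,\tau)=\bar H/\Delta$ be the cost per unit time.

**Theorem 3.** *If $S$ is Gaussian, then, with constants depending only on $P$,*
$$1+R(\Delta,\tau)\asymp1+\left(\int_\Delta^1\frac{\sigma^2(u)}{(u+\tau)^2}\,du\right)^{1/2}. \tag{6}$$
*In particular, $R(\Delta,0)$ stays bounded as $\Delta\to0$ if and only if $\int_0^1\sigma^2(u)u^{-2}du<\infty$. The upper bound in (6) also holds for non-Gaussian $S$.*

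*Proof.* Let
$$J_k=\sum_{a<k+d}i_a=I(X_{t-k-d+1}^t;Y_t\,|\,X_{-\infty}^{t-k-d},Y_{-\infty}^{t-1}).$$
The conditioning reveals the signal up to time $(t-k)\Delta$, so $J_k=0$ for $k\le0$. Summation by parts gives
$$\bar F=\sum_{k\ge1}\frac{J_k}{(k+d)(k+d+1)}. \tag{7}$$

Let $v_k$ be the mean-square error of estimating $S(t\Delta)$ from the conditioning variables. Then
$$J_k\le\tfrac12\log(1+\Delta v_k)\le\tfrac12\Delta\sigma^2(k\Delta)\le\tfrac12\Delta P,$$
and the first inequality is an equality for Gaussian $S$. It follows that $\bar I/\Delta\le P/2$. The terms of (7) with $k\Delta>1$ sum to at most $\Delta^2P/2$.

Given the signal up to time $(t-k)\Delta$, the past outputs carry at most $k\Delta P/2$ nats about $S(t\Delta)$. For Gaussian $S$ this gives $v_k\ge\sigma^2(k\Delta)e^{-k\Delta P}$. Hence $J_k\asymp\Delta\sigma^2(k\Delta)$ for $k\Delta\le2$.

Since $\sigma^2$ is monotone, comparing (7) with an integral gives
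$$1+\frac{\bar F}{\Delta^2}\asymp1+\int_\Delta^1\frac{\sigma^2(u)}{(u+\tau)^2}\,du.$$
The upper bound here did not use Gaussianity. Now apply Theorem 2. ∎

For example, let $S$ be Gaussian with $\sigma^2(u)\asymp u^{2\alpha}$ on $(0,1]$. As $\Delta+\tau\to0$,
$$1+R(\Delta,\tau)\asymp\begin{cases}1,&\alpha>1/2,\\[2pt] \sqrt{\log\big(1/(\Delta+\tau)\big)},&\alpha=1/2,\\[2pt] (\Delta+\tau)^{\alpha-1/2},&0<\alpha<1/2.\end{cases}$$
In all three cases the directed information per unit time is at most $P/2$. The Ornstein–Uhlenbeck process has $\alpha=1/2$. The divergence concerns exact simulation of the channel, and does not rule out tracking the signal to a fixed distortion at finite rate.

## IV. Causal Source Coding and Control

Fix a system $\{P_{X_t|X^{t-1},Y^{t-1}}\}$ and a nonnegative cost $d(x^n,y^n)$. A *causal code* chooses each $Y_t$ as a function of $X^t$. Following Neuhoff and Gilbert [16], we measure its rate by $H(Y^n)$. This covers causal lossy coding of a source with memory, and control with an entropy constraint on the actions.

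**Corollary 1.** *Suppose that a randomized policy $\{P_{Y_t|X^t,Y^{t-1}}\}$ has expected cost at most $D<\infty$, directed information $I<\infty$ and fresh information $F$. For every $0<\epsilon\le1/2$, a random choice between two causal codes achieves expected cost at most $D$ with*
$$H(Y^n)\le(1+\epsilon)I+c_\epsilon\big(\sqrt{nF}+1\big)+\log2.$$

*Proof.* We follow the derandomization in [1, Theorem 2]. Take $Z$ from Theorem 1. By Definition 1, conditioning on $Z=z$ gives a causal code acting on the same system. The mean of the points
$$\big(H(Y^n|Z=z),\ \mathsf E[d(X^n,Y^n)|Z=z]\big)$$
lies in their convex hull, so it is a mixture of three of them. Decreasing the first coordinate until we reach the boundary of that triangle gives a mixture of two. The choice between the two codes adds at most $\log2$ to the entropy. ∎

## V. Lower Bound for Gaussian Processes

Let $F_r=\sum_{t\ge r}I_{r,t}/(t-r+1)$, so that $F=\sum_rF_r$. The following bound does not require stationarity.

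**Proposition 1.** *If $(X^n,Y^n)$ and the side information $W$, if any, are jointly Gaussian, then for every $\lambda>0$,*
$$\lambda\cdot\#\{r:F_r\ge\lambda^2\}\le cH^*.$$

*Proof.* Fix a causal functional representation with $H=H(Y^n|Z)<\infty$. Let $h_r$ be as in (2). Put $g_t=H(Y_t|Y^{t-1},Z)$, with $g_t=0$ for $t>n$, and
$$g_r^*=\max_{\ell\ge1}\frac1\ell\sum_{t=r}^{r+\ell-1}g_t.$$
We show that
$$F_r\le c\,h_r(h_r+g_r^*). \tag{8}$$
This suffices. If $F_r\ge\lambda^2$, then $h_r$ or $g_r^*$ is at least $\lambda/c$. Since $\sum h_r=\sum g_t=H$, Markov's inequality and the Hardy–Littlewood maximal inequality bound the number of such $r$ by $cH/\lambda$.

If $h_r\ge1/4$, then $F_r\le h_r\le4h_r^2$. Assume now that $h_r<1/4$.

*Reduction to an innovation.* Let $W_r=(W,X^{r-1},Y^{r-1})$. Let $\xi$ be the finite-dimensional standard Gaussian vector obtained by whitening
$$\mathsf E[Y_r^n|X_r,W_r]-\mathsf E[Y_r^n|W_r].$$
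Given $W_r$, the outputs depend on $X_r$ only through $\xi$. Also, $\xi$ is independent of $W_r$, and hence of $(W_r,Z)$ by Definition 1.

Let $M_t=\mathsf E[\xi|W_r,Y^t]$ have covariance $\Sigma_t$, with $M_{r-1}=0$. Then
$$\sum_{t'=r}^tI_{r,t'}=-\tfrac12\log\det(\mathrm{Id}-\Sigma_t).$$
This is less than $1/4$ by (2), so $\Sigma_t\preceq\frac12\mathrm{Id}$. Concavity of $\log\det$ gives $I_{r,t}\le\operatorname{tr}(\Sigma_t-\Sigma_{t-1})$.

Let $\eta_j$ be the total increment of $M$ over the times $t\le n$ with $2^j\le t-r+1<2^{j+1}$. With $v_j=\mathsf E\|\eta_j\|^2$, we have
$$F_r\le\Phi:=\sum_{j\ge0}2^{-j}v_j.$$

*A test at each scale.* Put $U_j=\eta_j/\|\eta_j\|$, with $0/0=0$. Gaussianity gives $\mathsf E[\xi|\eta_j]=\eta_j$ and $\mathsf E\|\eta_j\|^4\le3v_j^2$. By Hölder's inequality,
$$\mathsf E\langle\xi,U_j\rangle=\mathsf E\|\eta_j\|\ge\sqrt{v_j/3}.$$

The vector $U_j$ is a function of $W_r$ and of fewer than $2^{j+1}$ consecutive outputs starting at $Y_r$. Replace this block of outputs by its most likely value given $(Y^{r-1},Z)$, and call the resulting vector $\hat U_j$. The error probability of such a guess is at most the conditional entropy, so
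$$\mathsf P\{U_j\ne\hat U_j\}\le2^{j+1}g_r^*.$$
Since $\hat U_j$ is a function of $(W_r,Z)$, we also have $\mathsf E\langle\xi,\hat U_j\rangle=0$.

*Combining the scales.* Let $\Gamma=\sum_j2^{-j}\sqrt{v_j}\,(U_j-\hat U_j)$ and $x_j=2^{-j/2}\sqrt{v_j}$. Then $\mathsf E\langle\xi,\Gamma\rangle\ge\Phi/\sqrt3$, while
$$\mathsf E\|\Gamma\|^2\le8g_r^*\sum_{j,k}x_jx_k2^{-|j-k|/2}\le48g_r^*\Phi.$$
A distribution with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard Gaussian. Therefore
$$\mathsf E\big\|\mathsf E[\xi|W_r,Z,Y^n]\big\|^2\le2I(\xi;Y^n|W_r,Z)\le2h_r.$$
As $\Gamma$ is a function of $(W_r,Z,Y^n)$, Cauchy–Schwarz gives $\Phi^2/3\le96h_rg_r^*\Phi$. This proves (8). ∎

## Appendix

### A. Proof of Lemma 1

*Staircases.* Fix $s$ and integers $s\ge r(s)\ge r(s+1)\ge\dots\ge r(n)\ge0$. Given $(X^s,Y^{s-1})$, draw $y_s^n$ from the density $\prod_{t\ge s}p_{r(t),t}(y_t)$. Then, for every $t\ge s$,
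$$(X^{r(t)},Y^{s-1},y_s^t)\ \text{ has the law of }\ (X^{r(t)},Y^t). \tag{9}$$
Indeed, by induction and monotonicity of $r(\cdot)$, the tuple $(X^{r(t)},Y^{s-1},y_s^{t-1})$ has the true law. The symbol $y_t$ is then drawn from the true conditional law given this tuple. Our plan will be a mixture of such staircase densities.

*Tiles.* We use a Whitney decomposition of the triangle $\{(r,t):1\le r\le t\le n\}$. Call a dyadic square $[r_1,r_2]\times[t_1,t_2]$ with $\delta$ points on each side *separated* if $t_1-r_2>\delta$. The *tiles* are the maximal separated squares, together with the single cells with $t-r\le1$. They partition the triangle.

On every tile, $t-r\le4\delta-1$. On separated tiles, also $t-r\ge\delta+1$. Hence two tiles sharing an edge have sides within a factor of two.

Assign to a tile $B$ the real interval $\Lambda_B$ of length $\delta/4$ centered at $(r_2+t_1)/2$. This center is also the average of $(r+t)/2$ over the tile. We have
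$$\Lambda_B\subseteq[r_2-\tfrac18,\ t_1+\tfrac18]. \tag{10}$$

These intervals have the following *order property*. If $(r,t)\le(r',t')$ coordinatewise and the two cells lie in different tiles $B,B'$, then $\Lambda_B$ lies strictly to the left of $\Lambda_{B'}$.

To prove it, join the cells by a monotone path in the triangle. This reduces the claim to adjacent cells. The two tiles then have adjacent ranges in one coordinate and nested ranges in the other. So the center of $\Lambda_{B'}$ exceeds that of $\Lambda_B$ by at least
$$\frac{\delta+\delta'-|\delta-\delta'|}{4}=\frac{\min\{\delta,\delta'\}}2>\frac{\delta+\delta'}8.$$

*The plan.* For real $u$, let $\rho_B(u)$ be $0$ to the left of $\Lambda_B$ and $1$ to its right. At relative position $x\in[0,1]$ within $\Lambda_B$, let it be $\sin^2(\pi x/2)$.

Switch each tile on independently with probability $\rho_B(u)$. Let $r(t)$ be the largest $r$ for which $(r,t)$ is on, or $0$ if there is none. By the order property, the cells that are on form a downward closed subset of the triangle.

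Suppose $u\in[s-\frac34,s+\frac14]$. By (10), every cell that is on has $r\le s$. Thus $r(\cdot)$ is nonincreasing on $[s,n]$. Define
$$A_{s,u}=\mathsf E_{\text{switches}}\prod_{t=s}^np_{r(t),t},\qquad A_s=A_{s,s+1/4}.$$
At $u=s+\frac14$, (10) gives $r(s)=s$. Hence (3) holds, with $A_s^-=A_{s,s-3/4}$.

By (9), the expected divergence of a staircase from $Q_s$ on the coordinates $[s,f]$ is
$$\sum_{t=s}^fI(X^{r(t)};Y_t|Y^{t-1})\le\sum_{t=s}^fI_t.$$
Convexity of divergence gives (4).

*Its speed.* Fix $u\in[s-\frac34,s+\frac14]$ that is not an endpoint of any $\Lambda_B$. Call $B$ *undecided* if $u\in\Lambda_B$. The output ranges $[t_1,t_2]$ of undecided tiles are disjoint by the order property, and lie in $[s,n]$ by (10).

Thus $A_{s,u}$ is a product of conditional densities. An undecided tile contributes the factor $(1-\rho)\phi_0+\rho\phi_1$, where $\rho=\rho_B(u)$ and
$$\phi_0=\prod_{t=t_1}^{t_2}p_{r_1-1,t},\qquad\phi_1=\prod_{t=t_1}^{t_2}p_{r_2,t}.$$
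All other factors are locally constant in $u$.

The conditional Fisher information of this factor, with respect to $u$, is
$$\dot\rho^2\int\frac{(\phi_1-\phi_0)^2}{(1-\rho)\phi_0+\rho\phi_1}\le\frac{\dot\rho^2}{\rho(1-\rho)}\int\frac{(\phi_1-\phi_0)^2}{\phi_0+\phi_1}\le\frac{2\pi^2}{|\Lambda_B|^2}D(\phi_1\|\phi_0).$$
Here the integrals are against $P_{Y_{t_1}^{t_2}|Y^{t_1-1}}$, and the last step uses $\int(\sqrt{\phi_1}-\sqrt{\phi_0})^2\le D(\phi_1\|\phi_0)$.

The law of the coordinates before $t_1$ does not depend on the switch of $B$. Applying (9) to the staircases in which $B$ is on therefore gives
$$\mathsf E D(\phi_1\|\phi_0)=\sum_{(r,t)\in B}I_{r,t}=:I_B.$$

The logarithmic derivatives of the factors are martingale differences, so their Fisher informations add:
$$4\,\mathsf E\int\big(\partial_u\sqrt{A_{s,u}}\big)^2dQ_s\le\sum_{B:\,u\in\Lambda_B}\frac{2\pi^2I_B}{|\Lambda_B|^2}.$$
Integrate over each unit interval $[s-\frac34,s+\frac14]$ and apply Cauchy–Schwarz. The left side of (5) is at most
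$$\sum_B\frac{\pi^2I_B}{2|\Lambda_B|}=\sum_B\frac{2\pi^2I_B}{\delta_B}\le8\pi^2F,$$
since $t-r+1\le4\delta_B$ on $B$. ∎

### B. Proof of Lemma 2

If $m>n$, take $T_t=Y_t$. Otherwise put $G=\sqrt{nF}$, and let $L=2^K$ be the largest power of two not exceeding $n/m$. Then
$$n/L\le2m,\qquad Lm\le n,\qquad LI\le nb. \tag{11}$$

Generate the drafts of the plan in Lemma 1. Let $B_s$ indicate a revision at time $s$, and put
$$\beta_s=\big(1-A_s^-(V_s)/A_s(V_s)\big)^+.$$
Set $B_1=\beta_1=\kappa_1=0$. The conditional probability of $B_s=1$ is

- $\kappa_s$, given everything generated before that decision;
- $\beta_s$, given $(X^s,Y^{s-1},V_s)$;
- $\theta_s$, given $(X^s,Y^{s-1})$.

Since $(x-y)^2/\max\{x,y\}\le4(\sqrt x-\sqrt y)^2$, inequality (5) implies
$$\sum_s\mathsf E[\kappa_s^2+\beta_s^2]\le cF,\qquad\text{and hence}\qquad\sum_s\mathsf EB_s\le cG. \tag{12}$$

We also use the function $\psi(\ell)=\ell-1+e^{-\ell}\ge0$. It satisfies
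$$\ell\,\mathbf 1\{\ell>1\}\le3\psi(\ell),\qquad\min\{\ell,1\}^2\le3\psi(\ell). \tag{13}$$
If $\ell$ is a log-likelihood ratio sampled under its numerator, then $\mathsf Ee^{-\ell}\le1$, and so $\mathsf E\psi(\ell)\le\mathsf E\ell$.

*Step 1: The messages.* For $0\le k\le K$, partition $[1,n]$ into intervals of length $L2^{-k}$, said to have *depth* $k$. The intervals of depth $0$ are called *windows*. Let $J_k(s)$ be the interval of depth $k$ containing $s$, and let $f_k(s)$ be its last point. Put $b_k=b(k+1)^2$ and
$$E_{s,k}=\big\{\log A_s^{f_k(s)}(V_s)>b_k\big\}.$$
By (4) and (13),
$$\mathsf P(E_{s,k})\le\frac3{b_k}\sum_{t\in J_k(s)}I_t. \tag{14}$$

A *piece* is sent at time $s$ if $s=1$, if $B_s=1$, or if the preceding piece ended at $s-1$. Its depth is chosen as follows.

1. If $B_s=1$, start with $k=0$. Otherwise start with the least $k$ for which $s$ is the first point of $J_k(s)$.
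2. While $k<K$ and $E_{s,k}$ occurs, increase $k$ by one.

The message $T_s$ consists of $B_s$, the final depth $k$, and the coordinates $s,\dots,f_k(s)$ of $V_s$. Let $\nu_s$ be the number of increases. At all other times, set $T_s=\varnothing$ and $\nu_s=0$.

Each output can be read from the latest piece. The conditional independence in the lemma holds by Definition 2.

*Step 2: The number of messages.* When $B_s=0$, the event $E_{s,k}$ is tested only if $s$ is the first point of $J_k(s)$. Summing (14) over all intervals gives
$$\sum_s\mathsf E[(1-B_s)\nu_s]\le\sum_k3I/b_k\le cI/b.$$
For revisions, Cauchy–Schwarz together with (11), (12) and (14) gives
$$\sum_s\mathsf E[B_s\nu_s]\le\sum_{k}\sum_s\mathsf E[\beta_s\mathbf 1_{E_{s,k}}]\le c\sqrt F\sum_k\sqrt{L2^{-k}I/b_k}\le cG.$$

To count pieces, consider the number of ones in the binary expansion of the distance from the end of the current piece to the end of its window. At a revision or at the start of a window, this number is reset to at most $\nu_s$. At any other new piece, the starting depth removes the lowest one, and each increase of depth adds at most one. The number is never negative, so there are at most $\sum_s\nu_s$ pieces of the latter kind. Therefore
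$$N\le n/L+\sum_sB_s+\sum_s\nu_s,\qquad\mathsf E\Big[N+\sum_s\nu_s\Big]\le cm. \tag{15}$$

*Step 3: A reference law.* Put $\lambda=m/(2n)\le1/2$. Define a second law for the inputs, drafts and messages as follows.

- Revisions at times $s\ge2$ occur independently with probability $\lambda$.
- A draft created at time $s$ is drawn from $Q_s$.
- Pieces start by the same rule as before. The value $\nu_s$ is drawn from a truncated geometric law that gives each allowed value $\nu$ probability at least $2^{-\nu-1}$.
- Inputs follow their prescribed kernels.

Under this law, $T_s$ is conditionally independent of $X^s$ given $T^{s-1}$. By the chain rule, $I(X^n\to T^n)$ is at most the divergence of the true law of $(X^n,T^n)$ from its reference law.

For a discarded draft, let $[a,f]$ be the last piece sent from it. Under the reference law, given $(X^n,T^n)$, the unsent tails of the discarded drafts are independent. Each has the conditional law prescribed by its $Q_a$. Now multiply the reference law by
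$$\prod_{\text{discarded drafts}}\frac{A_a(V_a)}{A_a^f(V_a)}, \tag{16}$$
taking a factor to be $1$ if its denominator vanishes. Each factor is a conditional density for a tail. So the result is a probability law $\tilde{\mathsf P}$ with the same marginal on $(X^n,T^n)$. By data processing,
$$I(X^n\to T^n)\le D(\mathsf P\|\tilde{\mathsf P}),$$
where $\mathsf P$ is the true law of inputs, drafts and messages.

*Step 4: The likelihood ratio.* Write $\iota_t=\log p_{t,t}(Y_t)$, so that $\mathsf E\sum_t\iota_t=I$. A draft created at time $q\ge2$ is drawn with density $(\beta_q/\theta_q)A_q(V_q)$. The first draft is drawn with density $A_1(V_1)$.

The probability that a draft survives time $t$ is $\min\{1,A_t/A_t^-\}$, evaluated at that draft. If it survives through time $a$, then (3) gives
$$A_q(V_q)\prod_{t=q+1}^a(1-\kappa_t)\le A_a(V_a)\exp\Big(\sum_{t=q}^{a-1}\iota_t\Big). \tag{17}$$

For the final draft, use (17) with $a=n$. Its right side is then $\exp(\sum_{t=q}^n\iota_t)$.

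For a draft discarded at time $s$, use (17) with $a$ the start of its last piece $[a,f]$, and bound the later survival probabilities by $1$. After division by its factor in (16), the logarithm of the right side is
$$\sum_{t=q}^{s-1}\iota_t+\omega_s,\qquad\text{where }\ \omega_s=\log A_a^f(V_a)-\sum_{t=a}^{s-1}\iota_t.$$

Collecting all factors, and using $-\log(1-\lambda)\le2\lambda$, we obtain
$$\log\frac{d\mathsf P}{d\tilde{\mathsf P}}\le\sum_t\iota_t+\sum_{s:B_s=1}\Big(\log\frac{\kappa_s\beta_s}{\theta_s\lambda}+\omega_s\Big)+2\lambda n+\Big(N+\sum_s\nu_s\Big)\log2. \tag{18}$$
The last two terms have expectation at most $cm$ by (15). Also,
$$\log\frac{\kappa_s\beta_s}{\theta_s\lambda}\le\frac{\kappa_s}\lambda+\frac{\beta_s}\lambda+\frac\lambda{\theta_s}.$$
By the three conditional probabilities of $B_s=1$ listed above, the expected sum of these logarithms over revisions is at most
$$\lambda^{-1}\sum_s\mathsf E[\kappa_s^2+\beta_s^2]+\lambda n\le cG^2/m+m\le cm.$$

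*Step 5: The wasted information.* It remains to show that $\mathsf E\sum_sB_s\omega_s\le cbG$.

Let $k(t)$ be the depth of the piece from which $Y_t$ is read. Define $w_t=(w_{t-1}-\iota_t)^+$, with $w_{t-1}$ replaced by $0$ when $t$ starts a window. Then $w_t\ge-\sum_{j=a}^t\iota_j$ for every $a\le t$ in the same window. At a revision,
$$\omega_s\le b_{k(s-1)}+w_{s-1}. \tag{19}$$
This is immediate if the last piece passed its threshold test. If it did not, the piece is the single symbol $a=f=s-1$, and $\omega_s=0$ by (3).

A piece of depth $k$ is read at most $L2^{-k}$ times. By (11) and (15),
$$\mathsf E\sum_tb_{k(t)}^2\le\mathsf EN\cdot\max_kL2^{-k}b_k^2\le cb^2n.$$

Next let $\iota'_t=\min\{\iota_t,1\}$. Since $\iota_t'\ge1-e^{-\iota_t}$, we have $\mathsf E[\iota_t'|X^t,Y^{t-1}]\ge0$. Moreover, $w_t\le|w_{t-1}-\iota'_t|$. With (13), this gives $\mathsf Ew_t^2\le\mathsf Ew_{t-1}^2+3I_t$. Summing within windows yields
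$$\sum_t\mathsf Ew_t^2\le3LI\le3nb.$$

The right side of (19) is determined before the decision at time $s$. Hence, by (12) and Cauchy–Schwarz,
$$\mathsf E\sum_sB_s\omega_s\le\sum_s\mathsf E\big[\kappa_s(b_{k(s-1)}+w_{s-1})\big]\le cb\sqrt{nF}.$$
Taking expectations in (18) completes the proof. ∎

### C. Proof of Lemma 3

Let $B=\mathbf 1\{T\ne\varnothing\}$ and $\theta=\mathsf P\{B=1|X,U\}$. Generate $B=\mathbf 1\{Z_1\le\theta\}$, with $Z_1$ uniform on $[0,1]$ and independent of $(X,U)$.

Condition on $U=u$. Put $\alpha=\mathsf E\theta$, which we may assume positive, and let
$$w(v)=\mathsf P\{\theta\ge v\},\qquad\tilde w(v)=\min\{1,(\alpha/v)^{1+\epsilon}\}.$$
Then $\int_0^1w=\alpha$ and $\int_0^1\tilde w\le\alpha(1+1/\epsilon)$. The binary entropy of $w$ is at most $w\log(1/w)+w$. By the log-sum inequality,
$$H(B|Z_1)\le\alpha+\alpha\log(1+1/\epsilon)+\int_0^1w\log(1/\tilde w).$$
The last integral equals
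$$(1+\epsilon)\,\mathsf E\big[(\theta\log(\theta/\alpha)-\theta+\alpha)\mathbf 1\{\theta>\alpha\}\big].$$
The expression $\theta\log(\theta/\alpha)-\theta+\alpha$ is nonnegative and at most $D(\mathrm{Bern}(\theta)\|\mathrm{Bern}(\alpha))$. Averaging over $u$ therefore gives
$$H(B|U,Z_1)\le(1+\epsilon)I(X;B|U)+c\log(1/\epsilon)\,\mathsf P\{B=1\}.$$

On $\{B=1\}$, generate $T$ with the conditional SFRL [1, Theorem 1 and Eq. (2)]. Writing $I'=I(X;T|U,B=1)$, that result represents $T$ as a function of $(X,U)$ and an independent $Z_2$, with
$$H(T|U,Z_2,B=1)\le I'+\log(1+I'/\log2)+4\log2\le(1+\epsilon)I'+c\log(1/\epsilon).$$
Take $Z=(Z_1,Z_2)$. The lemma follows from the chain rule and the identity $I(X;T|U)=I(X;B|U)+\mathsf P\{B=1\}I'$. ∎
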